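# Searching for Arms on Two Sides: When Is an Index Policy Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform alternates between experimenting with matches and soliciting new agents on two or more sides of a market. Matches are independent bandit arms with bounded, discounted rewards, and each becomes available once all its members have joined. The sides have independent, history-dependent solicitation technologies, with a cost per attempt that depends only on who has joined that side. We show that an index policy is optimal for every specification of the matches if and only if every side is *steady*: its agents join in a known order, the expected discount factor over each wait is known in advance, and waiting never pushes that factor below its initial value. If one side is not steady, then, whatever the other technologies, there are matches with constant nonnegative rewards for which the side to solicit depends on how an existing match has turned out. We also determine which side to solicit in stationary two-sided markets with heterogeneous agents and all-or-nothing matches.

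## 1 Introduction

A platform that wants more matches must decide where to look for them. A new seller creates a match with every buyer on board and makes future buyers more valuable. Neither side's search produces arms by itself. This paper asks when the platform can nonetheless decide *which side to solicit* without looking at how its current matches are performing.

The question comes from Fershtman and Pavan (2019), who add a search arm to the multi-armed bandit and prove that an index policy remains optimal. Their Section 6.3 considers a market with one search arm per side, and notes that soliciting one side changes the other's technology. They state, without giving a proof, that indexability survives if new matches have nonnegative expected value.

We show that, once solicitation is stochastic, this condition is not sufficient, and we find the exact condition on the solicitation technologies. Call a side *steady* if its agents join in a known order and the wait for each of them, measured by its expected discount factor, is known in advance and never looks worse than it did at its start. Theorem 1 says that an optimal index policy exists for all match processes exactly when every side is steady. Waiting times may be random. Uncertainty about the size of a pool, a response rate, or the quality of the next recruit is not allowed.

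The reason is the following. With steady sides, a given fallback option determines a unique market size at which an unsuccessful platform gives up. A better fallback therefore affects all sensible orders of solicitation equally. If a side can disappoint, soliciting it first may save the time needed to recruit the other side, and the value of that time depends on the fallback.

Section 2 describes the model. Section 3 gives an example and proves the characterization. Section 4 treats all-or-nothing matches, and Section 5 concludes. Two lemmas are proved in the Appendix.

**Related literature.** Extensions of Gittins and Jones (1974) in which alternatives unlock other alternatives typically have a tree structure (Weiss, 1988; Keller and Oldale, 2003; Boodaghians et al., 2020; Zhang, 2026). Here an arm has a prerequisite on every side. We use Whittle's (1980) retirement formulation, his product formula, and his observation that a controlled arm is indexable if its best control does not depend on the retirement reward. Our task is to determine when that last property holds.

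The sufficiency half of Theorem 1 has two close antecedents. Glazebrook and Gittins (1981) extend Sidney's (1975) decomposition for scheduling under precedence constraints to discounted costs, and identify stochastic problems in which preemption is unnecessary. Berger et al. (2023) show that a fixed order is optimal in the undiscounted Pandora problem with submodular inspection costs. Their result covers one-shot boxes unlocked by deterministic recruitment. Our Lemma 2 is a splitting argument in the spirit of these papers. We allow general bandit arms and random, interruptible, history-dependent solicitation, and we prove that the resulting condition is necessary. Choi (2026) also gives a necessary condition for index rules. His concerns preferences over bundles, whereas ours concerns the search technology.

## 2 Model

**Soliciting agents.** Time is discrete and the discount factor is $\delta\in(0,1)$. There are $d\ge2$ sides. Each has a finite nonempty set of *incumbents*, on board from the start, and a countable nonempty set of *prospects*.

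Each solicitation of a side produces an outcome in a countable set, whose distribution may depend arbitrarily on that side's past outcomes. A history $h$ of outcomes determines a finite *roster* $A(h)$ of prospects who have joined. The roster is initially empty and never shrinks. Outcomes may also contain signals about future arrivals. We consider only histories of positive probability, and assume that each prospect joins with positive probability. Write $T_x\le\infty$ for the number of solicitations after which prospect $x$ joins.

Soliciting side $k$ takes one period and costs $c_k(A(h))\in[\underline c,\bar c]$, where $\underline c>0$. The sides are independent, and a side's history changes only when it is solicited.

**Matches.** A match $i$ consists of one agent from each side. It becomes available when all its members are on board, and its initial state is then drawn and observed. Pulling it in state $\theta$ takes one period, pays $r_i(\theta)$, and moves it along a Markov chain with countably many states. Rewards are uniformly bounded. Matches are independent of one another and of solicitation outcomes, and are frozen when not pulled. A *matching technology* specifies all these chains, including their initial distributions.

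**Policies.** In each period the platform pulls an available match, solicits a side, or opts out for a reward of zero. It maximizes $(1-\delta)\mathbb E\sum_t\delta^tu_t$, where $u_t$ is the net reward.

An *index policy* assigns a number to each action and chooses the highest, breaking ties by a fixed priority order. A match's number depends only on its own state. A side's number may depend on the solicitation histories of *all* sides, but not on the states of the matches. All numbers may depend on the primitives in any way.

### 2.1 Discussion

For a history $h$ on some side, let
$$b(h)=\mathbb E\big[\delta^{T}\mid h\big],$$
where $T$ is the number of further solicitations until the roster next grows.

**Definition 1.** A side is *steady* if:

1. Its roster almost surely passes through a deterministic, finite or infinite, sequence $\emptyset=A_0\subsetneq A_1\subsetneq\cdots$, reaching every term.
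2. For each nonfinal term $A_j$ there is a number $\beta_j$ such that $b(h)\ge\beta_j$ whenever $A(h)=A_j$, with equality whenever $A_j$ has just been reached.

We call the solicitations made with roster $A_j$ *spell* $j$. A side that has reached its final roster is *exhausted*.

A side is steady if agents join in a known order after independent waits that are deterministic, geometric, or, more generally, new better than used. Costs and waits may vary freely from spell to spell. A side is not steady if the platform is learning an unknown response rate, or does not know how many agents will join. Nor is it steady if recruits have random observable types, since different types are different prospects.

## 3 Optimal policy and dynamics

### 3.1 A cautionary example

**Example 1.** Let $\delta=1/2$, with one incumbent and one prospect on each of two sides. Soliciting the seller costs 16. She joins at the first attempt with probability $1/2$, and otherwise never. Soliciting the buyer costs 8, and he joins at once. The match between the prospects pays 240 forever. The match between the incumbents pays $m\in\{0,16\}$ forever, with $m$ random and observed at the outset. The other matches pay zero.

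Starting with the seller and starting with the buyer yield, respectively,
$$-8+\tfrac12\big[\tfrac12(-4+120)+\tfrac12m\big]=21+\tfrac m4,\qquad -4+\tfrac12\big[-8+\tfrac12(120+\tfrac m2)\big]=22+\tfrac m8 .$$
Both exceed $m$. The platform starts with the buyer if $m=0$ and with the seller if $m=16$. No index policy is optimal, although all match values are nonnegative.

Even if the seller always joined, the sides could not be evaluated separately. With the other roster frozen, soliciting either side brings only a worthless match. The indices must anticipate recruitment on both sides.

### 3.2 Optimal policy

We first recall a standard representation (Whittle, 1980). Suppose $f$ is convex and nondecreasing on $[0,\infty)$, with $f(m)=m$ for large $m$. Its right derivative is then the distribution function of a random variable $Z\ge0$, and
$$f(m)=\mathbb E\max\{m,Z\}.$$
The top of the support of $Z$ is the least $m$ with $f(m)=m$. We say that $Z$ *represents* $f$. Representing variables are always taken to be independent of one another.

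The value of match $i$ when the platform can retire to a constant flow $m$ solves
$$\phi_i(\theta,m)=\max\{m,\psi_i(\theta,m)\},\qquad \psi_i(\theta,m)=(1-\delta)r_i(\theta)+\delta\,\mathbb E[\phi_i(\theta',m)\mid\theta].$$
Its Gittins index $g_i(\theta)$ is the number such that $\psi_i(\theta,m)\ge m$ if and only if $m\le g_i(\theta)$. Let $Z_i(\theta)$ represent $\phi_i(\theta,\cdot)$, and let $Z_i$ be its mixture over the initial state.

Now suppose all sides are steady. The *market size* is the vector $S=(S_1,\dots,S_d)$ of numbers of completed spells. Let $e_k$ be the $k$th unit vector, let $\wedge$ and $\vee$ denote coordinatewise minimum and maximum, and let $I(S)$ be the set of matches available at $S$. If side $k$ is not exhausted, its next spell has expected discount factor $\beta=\beta_{k,S_k}\in(0,\delta]$ and expected cost $\gamma=(1-\beta)c_k(A_{k,S_k})$. Define
$$Y_{S,k}=\max\{Z_i:i\in I(S+e_k)\setminus I(S)\}$$
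and, for $m\ge0$,
$$W_S(m)=\max\Big\{m,\ \max_kQ_{S,k}(m)\Big\},\qquad Q_{S,k}(m)=-\gamma+\beta\,\mathbb E\,W_{S+e_k}\big(\max\{m,Y_{S,k}\}\big).\tag{1}$$
Exhausted sides are omitted from the maximum. The recursion is a contraction, so it has a unique solution with $W_S(m)-m$ bounded. Each $W_S$ is convex and nondecreasing, and equals $m$ for large $m$. Let $Z_S$ represent it.

The slope of $Q_{S,k}$ is at most $\delta$. The *index of side $k$*, denoted $G_k(S)$, is the unique $m\ge0$ with $Q_{S,k}(m)=m$. It is $-\infty$ if there is no such $m$ or the side is exhausted. Put $G(S)=\max\{0,G_1(S),\dots,G_d(S)\}$. Then $W_S(m)=m$ if and only if $m\ge G(S)$.

**Definition 2.** The policy $\chi^*$ is the index policy that assigns $g_i(\theta_i)$ to match $i$, $G_k(S)$ to side $k$, and zero to opting out.

**Theorem 1.** *In the model of Section 2, an optimal index policy exists for every matching technology if and only if every side is steady. More precisely:*

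*(a) If every side is steady, $\chi^*$ is optimal for every matching technology.*

*(b) If some side is not steady, there is a matching technology with the following properties. Every match pays a constant nonnegative flow, observed when it becomes available. The uniquely optimal first action is to solicit one side if a certain match among incumbents pays zero, and a different side if it pays a positive amount. Both events have positive probability.*

### 3.3 Proof of Theorem 1(a)

The proof has three steps. The first shows that the best side in (1) does not depend on $m$. The second computes the payoff of $\chi^*$. The third shows that nothing is gained by interrupting a spell.

**Step 1.**

**Lemma 1.** *The function $W_S-Q_{S,k}$ is nondecreasing. Hence, if $G_k(S)=G(S)$, then $W_S=Q_{S,k}$ on $[0,G(S)]$.*

Let $W^N,Q^N$ solve (1) when market sizes are restricted to be at most $N$. As $N$ grows, these converge to $W,Q$, because the two recursions agree for more and more steps of a contraction. It therefore suffices to prove Lemma 1 for finite pools. For such pools we use the following fact, proved in the Appendix.

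**Lemma 2.** *If $S\le N\wedge L$ and $G(L)\le m$, then $W^N_S(m)=W_S^{N\wedge L}(m)$.*

*Proof of Lemma 1.* Call $L$ *$m$-terminal* if $G(L)\le m$. The largest market size is $m$-terminal. If $L$ and $L'$ are $m$-terminal and $S=L\wedge L'$, two applications of Lemma 2 give
$$W_S(m)=W^L_S(m)=W_S^{L\wedge L'}(m)=m.$$
Thus $L\wedge L'$ is $m$-terminal, and above every $S$ there is a least $m$-terminal size $C_m(S)$. For $S\le L$, let
$$\rho_m(S,L)=\prod_k\prod_{j=S_k}^{L_k-1}\beta_{k,j}\prod_{i\in I(L)\setminus I(S)}\Pr(Z_i\le m).$$
We claim that the right derivatives satisfy
$$W_S'(m)=\rho_m(S,C_m(S)),\qquad Q'_{S,k}(m)=\rho_m(S,C_m(S+e_k)).\tag{2}$$

Use backward induction on $S$. The second formula follows from the induction hypothesis and
$$Q'_{S,k}(m)=\beta\Pr(Y_{S,k}\le m)\,W'_{S+e_k}(m).$$
The first is immediate if $S$ is $m$-terminal. Otherwise put $L=C_m(S)$. For $m'\in[m,G(S))$, Lemma 2 gives
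$$W_S(m')=\max_{k:\,S+e_k\le L}Q^L_{S,k}(m')\le\max_{k:\,S+e_k\le L}Q_{S,k}(m')\le W_S(m').$$
Every $k$ in these maxima has $C_m(S+e_k)=L$. So all the corresponding functions $Q_{S,k}$ have right derivative $\rho_m(S,L)$ at $m$, which proves (2).

For arbitrary $k$ we have $C_m(S+e_k)\ge C_m(S)$, so (2) implies $Q'_{S,k}\le W_S'$. Finally, if $G_k(S)=G(S)$, the nonnegative, nondecreasing function $W_S-Q_{S,k}$ vanishes at $G(S)$, and hence on $[0,G(S)]$. □

**Step 2.** For match states $\theta=(\theta_i)_{i\in I(S)}$, define
$$V(S,\theta)=\mathbb E\max\big\{Z_S,\ Z_i(\theta_i):i\in I(S)\big\}.$$
Then
$$V\ge\delta V,\qquad V\ge(1-\delta)r_i(\theta_i)+\delta\,\mathbb EV(S,\theta'),\qquad V\ge-\gamma+\beta\,\mathbb EV(S+e_k,\theta'').\tag{3}$$
Here $\theta'$ is the state after match $i$ is pulled, and $\theta''$ appends the initial states of the new matches.

The first inequality is clear. For the second, let $X$ be the maximum of the variables other than $Z_i(\theta_i)$. The two sides are $\mathbb E\phi_i(\theta_i,X)$ and $\mathbb E\psi_i(\theta_i,X)$. For the third, let $X=\max_iZ_i(\theta_i)$. The two sides are $\mathbb EW_S(X)$ and $\mathbb EQ_{S,k}(X)$.

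The action with the highest index satisfies its inequality with equality. If it is opting out, then $V=0$. Otherwise $X$ is almost surely at most the index of that action, and we apply the definition of $g_i$ or Lemma 1.

An unsuccessful solicitation changes no index, so $\chi^*$ completes every spell it starts. Iterating the equalities shows that its payoff is $V(0,\theta)$.

**Step 3.** Consider any state, possibly with several unfinished spells. We bound its value by treating each unfinished spell as a lottery between a completed spell and a fresh one. Let $\xi_k$ be independent Bernoulli variables with
$$\Pr(\xi_k=1)=\frac{b(h_k)-\beta_{k,S_k}}{1-\beta_{k,S_k}},$$
and let $\xi_k=0$ on exhausted sides. Steadiness ensures that this is a probability, and that it is zero at the start of each spell. Define $\bar V=\mathbb EV(S+\xi,\cdot)$, where available matches keep their current states and the additional ones are drawn from their initial distributions.

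By averaging, $\bar V$ inherits the first two inequalities in (3). Soliciting an exhausted side is no better than opting out. Consider any other side $k$, with current cost $c$ and parameter $\beta$. Let $v_0$ and $v_1$ be the values of $\bar V$ when $\xi_k$ is set to 0 and 1. The third inequality in (3) gives $v_0+c\ge\beta(v_1+c)$. Hence the affine function $\ell$ with $\ell(\beta)=v_0+c$ and $\ell(1)=v_1+c$ has $\ell(0)\ge0$. Moreover, $\bar V+c=\ell(b)$, where $b=b(h_k)$.

After one solicitation, put $b'=1$ if the roster grows and $b'=b(h_k')$ otherwise. Then $\mathbb Eb'=b/\delta$, and the new value $\bar V'$ satisfies $\mathbb E\bar V'+c=\mathbb E\ell(b')$. Therefore
$$-(1-\delta)c+\delta\,\mathbb E\bar V'=\delta\,\ell(b/\delta)-c=\ell(b)-(1-\delta)\ell(0)-c\le\bar V.$$
The bounded function $\bar V$ thus satisfies the Bellman inequality for every action, and so bounds the payoff of every policy. At the initial state it equals $V(0,\theta)$, the payoff of $\chi^*$. ■

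### 3.4 Proof of Theorem 1(b)

We attach prizes to the prospects so that soliciting each of two sides exactly breaks even. Much smaller rewards then decide the order of solicitation.

**Step 1.** Designate one incumbent on each side. A *scheme* for a side consists of a number $J>0$ and probabilities $p_x\le1/2$, only finitely many of which are positive. The match between prospect $x$ and the designated incumbents of the other sides is a *jackpot*, paying $J$ forever, with probability $p_x$. Otherwise it pays zero.

Consider soliciting this side alone until a jackpot appears or the platform quits with payoff zero. Let $H(h)$ be the value of soliciting at least once more:
$$H(h)=-(1-\delta)c(A(h))+\delta\,\mathbb E\big[(1-\nu)J+\nu H(h')^+\mid h\big].\tag{4}$$
Here $\nu$ is the product of $1-p_x$ over the new recruits. The scheme is *fair* if $H(\emptyset)=0$.

For a fair scheme it is optimal, absent a jackpot, to continue until the first time $\bar\tau$ at which $H<0$. This time is almost surely finite. Indeed, by Lévy's zero–one law, the conditional probability that a further prospect with $p_x>0$ will join tends to zero, while costs are at least $\underline c$.

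**Lemma 3.** *If a side is not steady, then for every sufficiently large $J$ it has a fair scheme and a prospect $y$ such that $0<\Pr(T_y\le\bar\tau)<1$.*

The proof is in the Appendix. Let side 1 be non-steady, and take such a scheme and prospect $y_1$, with jackpot $J_1$. On side 2, pick any prospect $y_2$. If $J_1$ is large, continuity gives a fair scheme with $J_2=J_1$ and a prize on $y_2$ alone, with $0<p_{y_2}<1/2$. We may vary $J_2$ slightly while holding $p_{y_2}J_2$ fixed, which by (4) leaves $H_2$ unchanged. We keep $|J_1-J_2|<(1-\delta)\underline c/2$.

**Step 2.** A *plan* prescribes, after each record of actions and outcomes without a jackpot, whether to solicit side 1, solicit side 2, or stop. It ends when a jackpot appears. For a plan, define:

- $U$, the expected payoff from jackpots net of solicitation costs;
- $a$, the expected discount factor at stopping, counted only if both $y_1$ and $y_2$ are on board;
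- $n$, the same quantity, counted only if they are not both on board;
- $q_k$, the expected discount factor at a jackpot on side $k$.

The set of plans is compact in the product topology, and discounting makes these functions continuous. Let $\Pi_*$ be the set of plans that maximize $a$ among those that maximize $U$. Let $\Pi_*^k$ consist of those that begin with side $k$.

**Lemma 4.** *The maximum of $U$ is zero, $a$ takes a positive value $a^*$ on $\Pi_*$, and both $\Pi_*^1$ and $\Pi_*^2$ are nonempty. Moreover, $J_2$ and a labeling $\{k,l\}=\{1,2\}$ can be chosen so that*
$$\max_{\Pi_*^k}n>\max_{\Pi_*^l}n,\qquad \min_{\Pi_*^k}q_k>\min_{\Pi_*^l}q_k.\tag{5}$$

*Proof.* We describe $\Pi_*$ and then prove the two inequalities.

*Maximizing $U$.* Use $H_1^++H_2^+$ as a continuation value. By (4), soliciting side 1 then yields $H_1+\delta\,\mathbb E[\nu]H_2^+$. This is at most $H_1^++H_2^+$, with equality exactly when $H_1\ge0\ge H_2$. The same holds with the sides exchanged. Stopping gives equality exactly when $H_1,H_2\le0$.

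Call a side's history, up to its time $\bar\tau$, a *pause* if $H\le0$. A *run* starts at a pause with $H=0$ and solicits that side until its next pause. Since $H_1(\emptyset)=H_2(\emptyset)=0$, we have $U\le0$. Equality holds exactly for plans that consist of complete runs and stop only between runs.

*Maximizing $a$.* A pause $h$ on side $s\in\{1,2\}$ is a *success* if $y_s$ is on board. It is a *failure* if $\Pr(T_{y_s}\le\bar\tau_s\mid h)=0$, and it is *open* otherwise. The initial pause is open, and every open pause has $H_s=0$. Let $\tau_s\le\bar\tau_s$ be the time of the first success or failure, and put
$$D_s(h)=\delta^{|h|}\prod_{x\in A(h)}(1-p_x),$$
where $|h|$ is the number of solicitations in $h$. Set $\alpha_s=1$ at successes and $\alpha_s=0$ at failures. At an open pause, set
$$\alpha_s(h)=\mathbb E\big[D_s(h_{\tau_s})\mathbf 1_{\text{success}}\mid h\big]/D_s(h)\in(0,\delta].$$

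Consider the product $D_1D_2\alpha_1\alpha_2$. A run on an open side preserves its expectation. A run on a successful side strictly reduces it, unless it is already zero. On stopping, the contribution to $a$ is at most this product, with equality exactly when both sides have succeeded or one has failed.

Hence $a^*=\alpha_1(\emptyset)\alpha_2(\emptyset)>0$. A maximizer of $U$ belongs to $\Pi_*$ exactly when, as long as no side has failed, it runs only open sides and stops just when both have succeeded. It may begin with either side. In maximizing $n$ or minimizing $q_k$, we may assume that it also stops at the first failure. Call such plans *tidy*.

*The first inequality.* Maximizing $n$ over tidy plans is a two-armed bandit problem. A pull is a run from $h$ to $h'$, with discount factor $D_s(h')/D_s(h)$. A failure pays 1 forever and a success pays 0 forever. The initial Gittins indices are
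$$\Gamma_s=\max_\sigma\frac{\mathbb E[D_s(h_\sigma)\mathbf 1_{\text{failure}}]}{1-\mathbb E[D_s(h_\sigma)\mathbf 1_{\text{no failure}}]},$$
where $\sigma$ ranges over stopping times at pauses with $1\le\sigma\le\tau_s$. The maximum is attained, by compactness.

By Lemma 3, side 1 fails with positive probability, so $\Gamma_1>0$. Now raise $p_{y_2}$, holding $p_{y_2}J_2$ fixed. The pauses and the numerators for side 2 do not change. Every denominator strictly increases, because the first run breaks even and so brings $y_2$ with positive probability. Thus $\Gamma_2$ is either identically zero or strictly decreasing in $p_{y_2}$. Choose $J_2$ so that $\Gamma_2\ne\Gamma_1$, and label the sides so that $\Gamma_k>\Gamma_l$.

The verification for pulls in Step 2 of Section 3.3 applies unchanged to arms with random discount factors. Write $\phi_s,\psi_s,Z_s$ for the objects of Section 3.2 associated with these two arms in their initial states. The value is $\mathbb E\max\{Z_k,Z_l\}=\mathbb E\phi_l(Z_k)$. It is attained by the Gittins rule with ties broken toward open sides, which is tidy and begins with $k$. Beginning with $l$ yields at most $\mathbb E\psi_l(Z_k)$. This is strictly smaller, because $\psi_l<\phi_l$ above $\Gamma_l$, and the support of $Z_k$ extends to $\Gamma_k$.

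*The second inequality.* At an open pause $h$ on side $k$, let $z(h)$ be the expected discount factor at a jackpot when that side alone is solicited from $h$ until $\tau_k$. Put $z=0$ at successes and failures.

Along a tidy plan, consider $D_1D_2\,\alpha_l(h_l)\,z(h_k)$. Runs on $l$ preserve its expectation. A run on $k$ reduces its expectation by $\alpha_l(h_l)$ times that run's contribution to $q_k$. The product is zero at the end of the plan. Since $\alpha_l\le1$, it follows that
$$q_k\ge\alpha_l(\emptyset)\,z(\emptyset).$$
Equality holds for the tidy plan that settles side $l$ before turning to $k$, since then $\alpha_l=1$ during every run on $k$. The inequality is strict for any plan beginning with $k$, because $\alpha_l(\emptyset)<1$ and the first run, which breaks even, has a positive chance of a jackpot. As $\Pi_*^k$ is compact, (5) follows. □

**Step 3.** For $\kappa\in\{0,1\}$ put $f_\kappa=\kappa n-\lambda q_k$. By (5), we can fix $\lambda>0$ small enough that
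$$\max_{\Pi_*^k}f_1>\max_{\Pi_*^l}f_1,\qquad \max_{\Pi_*^k}f_0<\max_{\Pi_*^l}f_0.\tag{6}$$
For small $\eta,\varepsilon>0$, define the matching technology as follows.

- Use the two schemes, with the jackpot on side $k$ reduced by $\varepsilon\eta\lambda$.
- The match of $y_1$, $y_2$ and the designated incumbents of any further sides pays $\varepsilon$.
- The match of the designated incumbents pays $\kappa\varepsilon\eta$, where $\kappa$ is 0 or 1 with equal probability.
- All other matches pay zero.

Soliciting a further side is strictly suboptimal. Pulling a match leaves the state unchanged, so if it is optimal once, it is optimal forever. A jackpot is kept, since the two jackpots differ by less than the cost $(1-\delta)\underline c$ of another solicitation. The platform's problem is therefore to choose a plan, with payoff
$$U+\varepsilon(a+\eta f_\kappa).$$

For continuous functions $F,F'$ on a compact set,
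$$\max(F+tF')=\max F+t\max_{\arg\max F}F'+o(t)\qquad\text{as }t\downarrow0.$$
Applying this twice, the best payoff among plans beginning with side $s$ is
$$\varepsilon\Big(a^*+\eta\max_{\Pi_*^s}f_\kappa+o(\eta)\Big)+o(\varepsilon).$$
Choose $\eta$ small, and then $\varepsilon$ small. These payoffs exceed $\varepsilon\eta$, so the platform strictly prefers soliciting to pulling or opting out. By (6), it strictly prefers side $k$ if $\kappa=1$ and side $l$ if $\kappa=0$. An index policy ranks the two sides in the same way in both cases, so it is not optimal. ■

### 3.5 Dynamics and computation

**Corollary 1.** *Suppose every side is steady.*

1. *Under $\chi^*$, the market grows along one deterministic path. Match outcomes affect only when, and how far, it moves along that path.*
2. *With finite pools, $G(S\wedge L)\le\max\{G(S),G(L)\}$, and the optimal expected payoff is*
$$\int_0^\infty\Big[1-\rho_m(0,C_m(0))\prod_{i\in I(0)}\Pr(Z_i\le m)\Big]\,dm.$$
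3. *With finite pools and finite-state matches, and given the numbers $\beta_{k,j}$, the indices can be computed in a number of arithmetic operations polynomial in the number of market sizes and the total number of match states.*

*Proof.* The side that $\chi^*$ solicits depends only on $S$, which gives part 1. Part 2 follows from the proof of Lemma 1 and the formula for $V$. For part 3, each $\phi_i(\theta,\cdot)$ is piecewise linear with kinks at Gittins indices, and is computable in polynomial time (Varaiya et al., 1985). By (2), each $W_S$ is piecewise linear with kinks only at those indices and at the numbers $G(L)$. Solve (1) backward on this grid. ■

Along this path, the sides act as a single search arm of the kind studied by Fershtman and Pavan.

## 4 All-or-nothing matches

Theorem 1(b) leaves room for simple rules under particular matching technologies. Here is one that allows arbitrary heterogeneity among recruits.

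There are two sides. Each solicitation of side $k$ costs $c_k$ and brings one agent, whose type is drawn independently from a fixed distribution for that side. Each pair is independently *compatible* with a probability that depends arbitrarily on the two types. Compatibility is observed as soon as both agents are on board. A compatible pair pays $R>0$ forever, and any other pair pays zero.

Suppose no compatible pair is on board. Let $u_k$ be the probability that the next recruit on side $k$ is compatible with someone on board. Soliciting side $k$ alone until a compatible pair appears yields
$$\hat G_k=\frac{\delta u_kR-(1-\delta)c_k}{1-\delta(1-u_k)}.$$
When nonnegative, this is Fershtman and Pavan's search index computed with the other roster frozen.

**Proposition 1.** *In this market, if the platform's value is positive, it is optimal to solicit a side with the larger $\hat G_k$ in every period until a compatible pair appears.*

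*Proof.* A new agent can be ignored, so the value stays positive. An optimal policy $\pi$ therefore solicits until a compatible pair appears. Suppose $\hat G_1\ge\hat G_2$ and $\pi$ begins with side 2. Let $\sigma$ be the period in which it first solicits side 1, with $\sigma=\infty$ if it never does. Put $\Delta=\mathbb E\delta^\sigma$ and $\zeta=\delta(1-u_1)$.

Since $u_2$ is constant before $\sigma$, the payoff of $\pi$ is
$$(1-\Delta)\hat G_2+\Delta(1-\zeta)\hat G_1+K.$$
Here $K$ is the expected discounted payoff after period $\sigma$, on the event that the first side-1 recruit is incompatible with everyone on board today.

Alternatively, solicit side 1 now. If the recruit is compatible with someone, keep that pair. Otherwise set her aside, follow $\pi$ until it calls for side 1, and treat her as the agent it would then have found. By independence, this yields
$$(1-\zeta)\hat G_1+\zeta(1-\Delta)\hat G_2+K.$$
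The gain is $(1-\zeta)(1-\Delta)(\hat G_1-\hat G_2)\ge0$. The proposed action thus attains the Bellman maximum at every state reached, and the rule is optimal. ■

The rule does not extend to three sides. Two sides may be useless separately and sure to succeed together, while the third offers a tiny chance of success. With equal small costs, the rule would keep soliciting the third.

## 5 Concluding remarks

With one search arm, Fershtman and Pavan's index theorem holds whatever search may reveal. When arms are produced jointly by several searches, the theorem holds for all match processes exactly when each search is steady. The characterization assumes that the cost of an attempt depends only on that side's roster. We have not characterized the technologies in which the platform also learns about future costs, or in which soliciting one side changes the arrivals on another.

## References

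Berger, B., T. Ezra, M. Feldman, and F. Fusco (2023). Pandora's problem with combinatorial cost. arXiv:2303.01078.

Boodaghians, S., F. Fusco, P. Lazos, and S. Leonardi (2020). Pandora's box problem with order constraints. arXiv:2002.06968.

Choi, M. (2026). Understanding Pandora's rule: Why it works and when it works. arXiv:2612.02097.

Fershtman, D., and A. Pavan (2019). Searching for arms. Working paper, version of July 21.

Gittins, J., and D. Jones (1974). A dynamic allocation index for the sequential design of experiments. In J. Gani (Ed.), *Progress in Statistics*, 241–266. North-Holland.

Glazebrook, K., and J. Gittins (1981). On single-machine scheduling with precedence relations and linear or discounted costs. *Operations Research* 29(1), 161–173.

Keller, G., and A. Oldale (2003). Branching bandits: A sequential search process with correlated pay-offs. *Journal of Economic Theory* 113(2), 302–315.

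Sidney, J. (1975). Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research* 23, 283–298.

Varaiya, P., J. Walrand, and C. Buyukkoc (1985). Extensions of the multiarmed bandit problem: The discounted case. *IEEE Transactions on Automatic Control* 30(5), 426–439.

Weiss, G. (1988). Branching bandit processes. *Probability in the Engineering and Informational Sciences* 2(3), 269–278.

Whittle, P. (1980). Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B* 42(2), 143–149.

Zhang, Y. (2026). Nested search. arXiv:2602.03720.

## Appendix

**Proof of Lemma 2.** Fix $N$ and $L$. We compare the market with two independent markets, one confined below $L$ and one that starts from $L$. Let $Z^{N\wedge L}_{S\wedge L}$ represent $W^{N\wedge L}_{S\wedge L}$. For any $S\le N$, define
$$B(S)=I(S\vee L)\setminus\big(I(S)\cup I(L)\big),$$
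$$\Phi_S(m)=\mathbb E\max\big\{m,\ Z^{N\wedge L}_{S\wedge L},\ Z_{S\vee L},\ Z_i:i\in B(S)\big\}.$$
We show by backward induction on $S$ that $W^N_S\le\Phi_S$. Clearly $m\le\Phi_S(m)$. For $S'=S+e_k\le N$, the induction hypothesis gives
$$Q^N_{S,k}(m)\le-\gamma+\beta\,\mathbb E\,\Phi_{S'}\big(\max\{m,Y_{S,k}\}\big).\tag{7}$$

A match requires all its members, so $I(S\wedge L)=I(S)\cap I(L)$. Consequently,
$$\mathbf 1_{I(S)}+\mathbf 1_{B(S)}+\mathbf 1_{I(L)}=\mathbf 1_{I(S\wedge L)}+\mathbf 1_{I(S\vee L)}.$$
Subtract this identity from the one for $S'$. The matches entering the right side of (7), which are those in $I(S')\setminus I(S)$ and $B(S')$, turn out to be exactly those in the disjoint union of
$$B(S),\qquad I(S'\wedge L)\setminus I(S\wedge L),\qquad I(S'\vee L)\setminus I(S\vee L).$$

If $S_k<L_k$, then $S'\vee L=S\vee L$, and $S\wedge L$ advances by the same spell as $S$. With $X=\max\{m,Z_{S\vee L},Z_i:i\in B(S)\}$, the right side of (7) is
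$$\mathbb EQ^{N\wedge L}_{S\wedge L,k}(X)\le\mathbb EW^{N\wedge L}_{S\wedge L}(X)=\Phi_S(m).$$

If $S_k\ge L_k$, then $S'\wedge L=S\wedge L$, and $S\vee L$ advances by the same spell as $S$. With $X=\max\{m,Z^{N\wedge L}_{S\wedge L},Z_i:i\in B(S)\}$, the right side of (7) is
$$\mathbb EQ_{S\vee L,k}(X)\le\mathbb EW_{S\vee L}(X)=\Phi_S(m).$$
This completes the induction.

If $S\le L$ and $G(L)\le m$, then $B(S)=\emptyset$ and $Z_{S\vee L}=Z_L\le m$. Hence $W_S^N(m)\le W_S^{N\wedge L}(m)$. The reverse inequality holds because a restriction cannot raise the value. □

**Proof of Lemma 3.** Call $J$ *regular* if every fair scheme with jackpot $J$ has $\Pr(T_y\le\bar\tau)\in\{0,1\}$ for every $y$. We assume that there are arbitrarily large regular $J$ and prove that the side is steady. Note that $H(\emptyset)$ is continuous in each $p_x$, and is negative when there are no prizes.

*The order is deterministic.* Fix a prospect $x$ and put a prize on $x$ alone. For large regular $J$, we have $H(\emptyset)>0$ at $p_x=1/2$, so some $p_x$ is fair. Breaking even requires $\Pr(T_x\le\bar\tau)>0$, so this probability is one. Since $H<0$ once $x$ has joined, $T_x=\bar\tau<\infty$ almost surely. Regularity now gives $\Pr(T_y\le T_x)\in\{0,1\}$ for every $y$.

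Thus all prospects join, in a deterministic order that may include ties. Rosters are finite, so part 1 of Definition 1 holds.

*The waits satisfy part 2.* Let $h$ be a history at which spell $j$ begins, and let $h'$ be any history with roster $A_j$. It suffices to show that $b(h')\ge b(h)$, since this also forces equality among the histories that begin the spell.

Suppose instead that $b(h')<b(h)$. Let $c=c(A_j)$, and choose $v>0$ with
$$b(h')(v+c)<c<b(h)(v+c).\tag{8}$$
Pick $x\in A_{j+1}\setminus A_j$ and, if $j\ge1$, pick $x'\in A_j\setminus A_{j-1}$. Take a large regular $J>2v$.

Starting from no prizes, first raise $p_x$ from 0 to $v/J$. Then, if $j\ge1$, raise $p_{x'}$ from 0 to $1/2$. At the end $H(\emptyset)>0$. This follows from (8) if $j=0$, and from the size of $J$ otherwise. Some scheme along the way is therefore fair. By regularity, there are two cases for this scheme.

If $\Pr(T_x\le\bar\tau)=1$, then $\bar\tau=T_x$, because no prizes remain after $x$ joins. The history $h'$ precedes $\bar\tau$, so
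$$0\le H(h')=b(h')(p_xJ+c)-c\le b(h')(v+c)-c.$$
This contradicts (8).

If $\Pr(T_x\le\bar\tau)=0$, breaking even requires $j\ge1$, $p_{x'}>0$ and $\Pr(T_{x'}\le\bar\tau)>0$. Hence $p_xJ=v$, and regularity implies that $h$ is reached by time $\bar\tau$. By (8),
$$H(h)\ge b(h)(v+c)-c>0.$$
But continuing optimally from $h$ until $\bar\tau$ wins no further jackpot, so $H(h)<0$. This is again a contradiction. □
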